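# Temporal Logic Trees That Are Exact up to a Disturbance Margin, with Near-Optimal Worst-Case Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal logic tree (TLT) approximates the satisfaction set of a linear temporal logic (LTL) formula by finitely many reachability computations. The original construction gives no bound on the error. We consider controlled systems in $\mathbb R^m$ with successor sets $F(x,u)+\mathbb W$, where $F$ is uniformly bounded but otherwise arbitrary and $\mathbb W$ is compact and convex. For every LTL formula and margin $\delta\in(0,1]$, we construct a TLT that is evaluated with the disturbance enlarged by $\delta$. The formula can be enforced from every state in its root, and the root contains every state from which it can be enforced against a disturbance enlarged by $2\delta$. As $\delta\to0$, the size of the tree is at most $v(\delta)^{-2}$ up to logarithmic factors, where $v(\delta)$ is the least volume of certain Macbeath regions determined by $\mathbb W$. For balls and full-dimensional ellipsoids this is $\delta^{-(m+1)}$, whereas counting grid cells gives $\delta^{-2m}$. For every $\mathbb W$ and every sufficiently large bound on $F$, one fixed formula forces size $\Omega(v(\delta)^{-2})$ in any negation-free, system-independent TLT with this guarantee. Under the same margin, we give an online set-valued controller for which every selection of inputs satisfies the formula.

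## I. Introduction

Reachability analysis offers a way to treat temporal requirements directly on a continuous state space. For an uncertain system and an LTL formula, it can be applied to two tasks:

- *model checking*, which asks whether every trajectory satisfies the formula;
- *control synthesis*, which asks for inputs that enforce the formula against every disturbance.

Gao et al. [1] introduced TLTs for both tasks. This paper determines how many reachability computations a TLT needs, in the worst case, to solve the synthesis problem to a prescribed accuracy.

### A. Related Work

Theorems III.1, III.2 and V.1 of [1] construct universal, existential and controlled TLTs for every LTL formula. The guarantees are one-sided. As noted in [1], membership in the root of the controlled TLT is neither necessary nor sufficient for the existence of a satisfying policy. Theorem V.2 there establishes recursive feasibility of an online controller, which still allows a goal to be postponed forever. Later work ensures task completion by checking a TLT for conflicting objectives [2], or treats sequences of reach-avoid tasks [3].

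The closest guarantee to ours is *robust completeness*: a controller is found whenever one exists for a slightly larger disturbance. Liu [4] obtains it for linear-time properties through finite abstractions of Lipschitz systems. Li, Sun and Liu [5] use adaptive partitions and deterministic Büchi automata. Rungger and Tabuada [6] use a disturbance margin to terminate invariant-set computations for linear systems. We take the idea of a margin from these works.

Our game-theoretic tools are also known. They are progress measures [7], [8], universal trees [9], [10], and permissive control by counters [11]. For a fixed number of priorities, the set-based algorithms of [12], [13] solve an $n$-state game with $n^{2+o(1)}$ reachability computations. Recent work obtains polynomial query bounds when the number of priorities also grows [14]. These bounds are stated in terms of the size of a finite problem.

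On the geometric side we use Macbeath regions [15], [16]. The square-root saving that we obtain resembles the one in the approximation of convex bodies [17].

### B. Motivations

A grid of accuracy $\delta$ has on the order of $\delta^{-m}$ cells. Combined with the algorithms of [12], [13], it leads to $\delta^{-2m+o(1)}$ reachability computations. This is the best bound for general LTL formulae that we can extract from earlier work. Since a TLT needs no grid, one may ask whether it can do better. The answer depends on the shape of the disturbance set.

### C. Contributions

All results concern the systems of Definition II.1.

1. For every LTL formula we construct a TLT that is sound, and complete up to a margin $2\delta$. Its size is at most $v(\delta)^{-2}$ up to logarithmic factors (Theorem III.1). The new ingredient is that a margin $\delta$ lets each player win with only $O(1/v(\delta))$ ranks, whatever the dynamics and labels.
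2. For every compact convex $\mathbb W$, we prove that this size is optimal up to logarithmic factors (Theorem III.2). The lower bound concerns one fixed formula, a sufficiently large bound on $F$, and negation-free trees that must work on the whole class of systems.
3. We give a recursively feasible online controller that guarantees the formula for every selection from its control sets. It applies at every state that is feasible with margin $2\delta$ (Theorem V.1).

Our bounds count reachability computations, not the time spent within each. Unlike [1], we use an automaton to write down the tree. We never build an abstraction of the system.

### D. Organization

Section II fixes the setting. Section III constructs the tree and states the lower bound. Sections IV and V treat model checking and online control. Section VI gives examples, and Section VII concludes. The lower bound is proved in Appendix A.

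## II. Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^m$. Fix $R\ge2$, a margin $\delta\in(0,1]$, and a nonempty compact convex set $\mathbb W\subseteq R\mathbb B$. Write $\mathbb W_r=\mathbb W+r\mathbb B$.

### A. Controlled Transition System

**Definition II.1.** A system $\mathsf{CTS}$ in the class $\mathcal C(\mathbb W,R)$ has state space $\mathbb R^m$, a nonempty set $\mathbb U(x)$ of inputs at each state, a labelling $L:\mathbb R^m\to2^{\mathcal{AP}}$ with $\mathcal{AP}$ finite, and successor sets
$$\mathsf{Post}(x,u)=F(x,u)+\mathbb W,\qquad \emptyset\ne F(x,u)\subseteq R\mathbb B .$$
The system $\mathsf{CTS}_r$ is obtained by replacing $\mathbb W$ with $\mathbb W_r$.

**Remark II.1.** No continuity or measurability is assumed. A single-valued $F$ gives $x_{k+1}=f(x_k,u_k)+w_k$. The choice $\mathbb W=\{0\}$ covers every system $x_{k+1}=f(x_k,u_k,w_k)$ with bounded $f$. If the formula confines the state to a bounded workspace, an unbounded $F$ can be projected onto a sufficiently large ball, since distant successors violate the formula either way. ∎

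### B. Reachability Analysis

The one-step controlled reachable set is
$$\mathsf{Pre}(\Omega)=\{x\mid \exists u\in\mathbb U(x):\ \mathsf{Post}(x,u)\subseteq\Omega\}.$$
As in [1], the controlled reachable set $\mathcal R^{\rm c}(\Omega_1,\Omega_2)$ is the limit of
$$\mathbb Q_0=\Omega_2,\qquad \mathbb Q_{k+1}=\mathbb Q_k\cup(\Omega_1\cap\mathsf{Pre}(\mathbb Q_k)),$$
and the robust controlled invariant set $\mathcal{RCI}(\Omega)$ is the limit of
$$\mathbb Q_0=\Omega,\qquad \mathbb Q_{k+1}=\mathbb Q_k\cap\mathsf{Pre}(\mathbb Q_k).$$

### C. LTL

We use the standard semantics of LTL. Policies may depend on the history. Let $\mathsf{Sat}_r(\varphi)$ be the set of states from which some policy makes all trajectories of $\mathsf{CTS}_r$ satisfy $\varphi$.

Every LTL formula is recognized by a deterministic parity automaton [18], [19]. Fix one, with states $Q$, initial state $q_0$, transitions $\Delta:Q\times2^{\mathcal{AP}}\to Q$, and priorities $\pi:Q\times2^{\mathcal{AP}}\to\{1,\dots,d\}$, where $d$ is even. A run accepts if the largest priority occurring infinitely often is even. Whenever a pair $(x,q)$ is under discussion, we write
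$$p=\pi(q,L(x)),\qquad q'=\Delta(q,L(x)).$$
Let $\mathsf{Win}_r\subseteq\mathbb R^m\times Q$ be the set of pairs from which acceptance can be enforced in $\mathsf{CTS}_r$. Thus $x\in\mathsf{Sat}_r(\varphi)$ if and only if $(x,q_0)\in\mathsf{Win}_r$. For $z\in R\mathbb B$, call $(z,q)$ *$r$-secure* if $(z+\mathbb W_r)\times\{q\}\subseteq\mathsf{Win}_r$.

**Definition II.2.** An *odd rank* is a vector of ordinals indexed by $d-1,d-3,\dots,1$. An *even rank* is indexed by $d,d-2,\dots,2$. Ranks of one kind are well-ordered lexicographically. We write $a\to_p a'$ if, after deleting the coordinates with index below $p$, we have $a'\le a$, and strictly so when $p$ is one of the indices.

If $b\ge a$, $a\to_pa'$ and $a'\ge b'$, then $b\to_pb'$. We use this without comment.

**Lemma II.1.** For each $r\ge0$ there are odd ranks $\mu(x,q)$ on $\mathsf{Win}_r$, odd ranks $\bar\mu(z,q)$ on the $r$-secure pairs, and even ranks $\nu(x,q)$ outside $\mathsf{Win}_r$, with these properties.

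1. Each $(x,q)\in\mathsf{Win}_r$ has an input $u$ such that, for all $z\in F(x,u)$, the pair $(z,q')$ is $r$-secure and $\mu(x,q)\to_p\bar\mu(z,q')$.
2. If $(z,q)$ is $r$-secure and $y\in z+\mathbb W_r$, then $\mu(y,q)\le\bar\mu(z,q)$.
3. If $(x,q)\notin\mathsf{Win}_r$, every input has a successor $y$ in $\mathsf{CTS}_r$ with $(y,q')\notin\mathsf{Win}_r$ and $\nu(x,q)\to_p\nu(y,q')$.

*Proof.* We use the following theorem [7], [8]. In a parity game of any cardinality with finitely many priorities, the two winning regions partition the vertices. Each player's region carries ranks, odd ranks for the even player and even ranks for the opponent. At a vertex of priority $p$ in this region, some edge (if the player owns the vertex) or every edge (otherwise) stays in the region and respects $\to_p$.

Apply this to the game in which the controller chooses $u$ at $(x,q)$, and the opponent chooses first $(z,q')$ with $z\in F(x,u)$ and then $(y,q')$ with $y\in z+\mathbb W_r$. Give $(x,q)$ priority $p$. Give the intermediate vertices priority $0$ to obtain $\mu,\bar\mu$, and priority $1$ to obtain $\nu$. Neither choice affects the winner of a play. In both cases the relevant rank does not increase at intermediate vertices. ∎

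**Lemma II.2** (after [9], [10]). For each $H\ge1$ there are an integer
$$\kappa\le2H\binom{\lceil\log_2H\rceil+d/2+1}{d/2}$$
and two *counters* $\alpha,\beta:\{1,\dots,\kappa\}\times\{1,\dots,d\}\to\{0,\dots,\kappa\}$ with these properties.

1. An infinite priority sequence that keeps $\alpha$ positive, from any initial value, is accepting. One that keeps $\beta$ positive is rejecting.
2. For every set $A$ of at most $H$ odd ranks there is a map $e:A\to\{1,\dots,\kappa\}$ such that, for $a,a'\in A$, the conditions $a\to_pa'$ and $i\ge e(a)$ imply $\alpha(i,p)\ge e(a')$. The same holds for even ranks and $\beta$.

*Proof.* By [10, Theorem 2.2], some ordered tree with at most the stated number of leaves embeds every ordered tree of height at most $d/2$ with at most $H$ leaves. The embeddings preserve the root, the child relation and the order of siblings.

Number the nodes at depth $d/2$ increasingly as $1,\dots,\kappa$, and read their addresses as odd ranks. Let $\alpha(i,p)$ be the largest $i'$ with $i\to_pi'$, or $0$ if there is none. Define $\beta$ in the same way with even ranks.

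Suppose that $\alpha$ stays positive and the largest recurring priority $p$ is odd. Then the truncation of the counter at $p$ eventually never increases, yet decreases infinitely often. This is impossible, and the argument for $\beta$ is symmetric.

For part 2, let $e$ be given by an embedding of the prefix tree of $A$. It preserves $\to_p$, so $i\ge e(a)$ gives $i\to_pe(a')$. ∎

## III. Temporal Logic Trees

This section defines the accuracy of a TLT, bounds the number of ranks through the geometry of $\mathbb W$, and constructs the tree.

### A. Definitions

**Definition III.1.** A *TLT* is a finite expression built from leaves $L^{-1}(\Gamma)$, with $\Gamma\subseteq2^{\mathcal{AP}}$, using $\cap$, $\cup$, $\mathsf{Pre}$, $\mathcal R^{\rm c}$ and $\mathcal{RCI}$. Identical subtrees are computed once, so the *size* is the number of distinct subtrees. The *depth* is the largest number of reachability operators on a path from the root to a leaf. We write $\mathcal T[r]$ for the root of $\mathcal T$ evaluated on $\mathsf{CTS}_r$.

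We work with root sets only. Negation is confined to the leaves, so the set differences in the until rule of [1] are not part of this definition.

**Definition III.2.** A TLT $\mathcal T$ is *$\delta$-exact* for $\varphi$ if every system in $\mathcal C(\mathbb W,R)$ satisfies
$$\mathsf{Sat}_{2\delta}(\varphi)\subseteq\mathcal T[\delta]\subseteq\mathsf{Sat}_0(\varphi).$$

**Definition III.3.** For $w\in\mathbb W$, let
$$\mathbb M_\delta(w)=(\mathbb W_\delta-w)\cap(w-\mathbb W_\delta).$$
This is the Macbeath region of $\mathbb W_\delta$ at $w$, translated to the origin. Set
$$v(\delta)=\inf_{w\in\mathbb W}\operatorname{vol}\mathbb M_\delta(w),\qquad h=\left\lfloor\frac{\operatorname{vol}(6R\mathbb B)}{v(\delta)}\right\rfloor .$$

Since $\delta\mathbb B\subseteq\mathbb M_\delta(w)$ and $\mathbb W_\delta\subseteq2R\mathbb B$, we have $3\le h<\infty$.

### B. Geometry of the Disturbance Set

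An *$r$-ladder* is a sequence $(z_1,y_1),\dots,(z_N,y_N)$ with $z_i\in R\mathbb B$ such that
$$y_i\in z_i+\mathbb W_r\quad\text{for all }i,\qquad y_k\notin z_i+\mathbb W_{r+\delta}\quad\text{for }i<k.$$

**Lemma III.1.** For $r\in[0,R]$, every $r$-ladder has length at most $h$.

*Proof.* Write $y_i=z_i+b_i+w_i$ with $|b_i|\le r$ and $w_i\in\mathbb W$. Put
$$C_i=z_i+b_i+\tfrac12w_i+\tfrac12\mathbb M_\delta(w_i).$$
The two sets defining $\mathbb M_\delta(w_i)$ give
$$C_i\subseteq z_i+b_i+\tfrac12\mathbb W_\delta,\qquad C_i\subseteq y_i-\tfrac12\mathbb W_\delta .$$
If $C_i$ met $C_k$ for some $i<k$, convexity would give $y_k\in z_i+b_i+\mathbb W_\delta\subseteq z_i+\mathbb W_{r+\delta}$. Hence the sets $C_i$ are disjoint. Each lies in $3R\mathbb B$ and has volume at least $2^{-m}v(\delta)$. ∎

The next lemma shows that this bound has the right order. Its first step is a version of the comparison between caps and Macbeath regions in [16].

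**Lemma III.2.** There are $w\in\mathbb W$ and points $y_1,\dots,y_N\in\mathbb B$, at mutual distance greater than $3\delta$, such that $y_k-y_i\notin\mathbb W_{3\delta}-w$ for $i<k$, and
$$N\ge\frac{\operatorname{vol}\mathbb B}{2(3m)^m\,v(\delta)}.$$

*Proof.* Choose $w$ so that $\mathbb M=\mathbb M_\delta(w)$ has volume at most $2v(\delta)$. Let $K=\mathbb W_{3\delta}-w$. Since $\mathbb W-w$ is convex and contains $0$, we have $K\subseteq3(\mathbb W_\delta-w)$. Thus $K\cap(-K)\subseteq3\mathbb M$.

Let $c$ be the centroid of the polar body $K^\circ$. Minkowski's centroid inequality [20] says that $c-(\xi-c)/m\in K^\circ$ for all $\xi\in K^\circ$. If $x\in K$ and $\langle c,x\rangle\ge0$, it follows that
$$1\ge(1+1/m)\langle c,x\rangle-\langle\xi,x\rangle/m\ge\langle\xi,-x/m\rangle\qquad(\xi\in K^\circ).$$
So $-x/m\in K$. Also $x/m\in K$, and therefore $x\in3m\mathbb M$.

Take a largest subset of $\mathbb B$ whose pairwise differences avoid $3m\mathbb M\supseteq3\delta\mathbb B$. The translates of $3m\mathbb M$ by its points cover $\mathbb B$, which gives the bound on $N$. List the points by nondecreasing $\langle c,\cdot\rangle$. For $i<k$, the relation $y_k-y_i\in K$ would imply $y_k-y_i\in3m\mathbb M$, which is excluded. ∎

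**Lemma III.3.** Let $r\in[0,R]$. Let $\Pi$ be a set of pairs $(z,y)$ with $z\in R\mathbb B$ and $y\in z+\mathbb W_r$, each having a weight in a well-ordered set. Fix either of the following meanings of "$(z',y')$ covers $(z,y)$":

- (a) $y\in z'+\mathbb W_{r+\delta}$;
- (b) $y'\in z+\mathbb W_{r+\delta}$.

Then there is $\Pi'\subseteq\Pi$ with $|\Pi'|\le h$ such that every pair of $\Pi$ is covered by a pair of $\Pi'$ of no greater weight.

*Proof.* Repeatedly select a pair of least weight among those not yet covered by a selected pair. In case (a), the selected pairs form an $r$-ladder. In case (b), they form one in reverse order. By Lemma III.1, everything is covered after at most $h$ selections. The first selected pair that covers $(z,y)$ was chosen while $(z,y)$ was still a candidate, so its weight is no greater. ∎

**Lemma III.4.** Let $r\in[0,R]$ and $H=|Q|h$.

1. Let $G$ consist of the pairs $(y,q)$ with $y\in z+\mathbb W_r$ for some $(r+\delta)$-secure $(z,q)$. There are odd ranks $\hat\mu$ on $G$, taking at most $H$ values, such that each $(x,q)\in G$ has an input all of whose successors $y$ in $\mathsf{CTS}_r$ satisfy
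$$(y,q')\in G,\qquad\hat\mu(x,q)\to_p\hat\mu(y,q').$$
2. Let $\nu$ be given by Lemma II.1 at radius $r$. There is a set $G'$ of at most $H$ pairs outside $\mathsf{Win}_r$ such that, for each $(x,q)\notin\mathsf{Win}_r$ and each input, some successor $y$ in $\mathsf{CTS}_{r+\delta}$ satisfies
$$(y,q')\in G',\qquad\nu(x,q)\to_p\nu(y,q').$$

*Proof.* For part 1, take $\mu,\bar\mu$ at radius $r+\delta$. For each $q$, let $\Pi_q$ consist of the pairs $(z,y)$ with $(z,q)$ being $(r+\delta)$-secure and $y\in z+\mathbb W_r$. Give such a pair the weight $\bar\mu(z,q)$, and obtain $\Pi'_q$ from Lemma III.3(a). For $(y,q)\in G$, define
$$\hat\mu(y,q)=\min\{\bar\mu(z',q)\mid (z',y')\in\Pi'_q,\ y\in z'+\mathbb W_{r+\delta}\}.$$
This function takes at most $H$ values. Lemma II.1(2) and Lemma III.3 give, respectively, the two inequalities
$$\mu(y,q)\le\hat\mu(y,q)\le\bar\mu(z,q)\qquad\text{for }(z,y)\in\Pi_q.$$
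At $(x,q)\in G\subseteq\mathsf{Win}_{r+\delta}$, use the input of Lemma II.1(1). For $z\in F(x,u)$ and $y\in z+\mathbb W_r$, we have $(z,y)\in\Pi_{q'}$ and
$$\hat\mu(x,q)\ge\mu(x,q)\to_p\bar\mu(z,q')\ge\hat\mu(y,q').$$

For part 2, let $\Pi_q$ consist of the pairs with $z\in R\mathbb B$, $y\in z+\mathbb W_r$ and $(y,q)\notin\mathsf{Win}_r$, weighted by $\nu(y,q)$. Apply Lemma III.3(b), and let $G'$ collect the pairs $(y',q)$ with $(z',y')\in\Pi'_q$. Given $(x,q)\notin\mathsf{Win}_r$ and $u$, Lemma II.1(3) supplies $(z,y)\in\Pi_{q'}$ with $z\in F(x,u)$ and $\nu(x,q)\to_p\nu(y,q')$. Its covering pair supplies a successor $y'\in z+\mathbb W_{r+\delta}$ of no greater rank. ∎

### C. Construction and Approximation of TLT

**Theorem III.1.** For every LTL formula $\varphi$ there is a TLT $\mathcal T_\varphi$, computable from $\varphi$ and $h$ alone, such that:

1. its size is $O(h^2\log^dh)$, where $d$ and the implied constant depend only on $\varphi$ and $\mathcal{AP}$;
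2. for every system in $\mathcal C(\mathbb W,R)$ and every $r\in[0,R]$,
$$\mathsf{Sat}_{r+\delta}(\varphi)\subseteq\mathcal T_\varphi[r],\qquad\mathcal T_\varphi[r+\delta]\subseteq\mathsf{Sat}_r(\varphi).$$

In particular, $\mathcal T_\varphi$ is $\delta$-exact.

*Proof.* **Construction.** As in [13], we use one universal tree for each player. Take the counters of Lemma II.2 with $H=|Q|h$. The TLT expresses that the controller can exhaust $\beta$ before $\alpha$. Set $\mathbb X_{0,j,q}=\emptyset$, and set $\mathbb X_{i,0,q}=\mathbb R^m$ for $i\ge1$. For $1\le i,j\le\kappa$, put
$$\mathbb X_{i,j,q}=\bigcup_{\sigma\in2^{\mathcal{AP}}}\Big(L^{-1}(\sigma)\cap\mathsf{Pre}\big(\mathbb X_{\alpha(i,\pi(q,\sigma)),\ \beta(j,\pi(q,\sigma)),\ \Delta(q,\sigma)}\big)\Big).$$
The root is
$$\mathcal T_\varphi=\bigcup_{\sigma\in2^{\mathcal{AP}}}\Big(L^{-1}(\sigma)\cap\mathsf{Pre}\big(\mathbb X_{\kappa,\kappa,\Delta(q_0,\sigma)}\big)\Big).$$
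A cycle among these definitions would produce an infinite priority sequence keeping both counters positive, contrary to Lemma II.2(1). So they define a TLT. Its size is $O(2^{|\mathcal{AP}|}|Q|\kappa^2)$, which proves part 1.

**Completeness.** Evaluate on $\mathsf{CTS}_r$. Take $G,\hat\mu$ from Lemma III.4(1), and take $e$ from Lemma II.2(2) for the values of $\hat\mu$. We claim that
$$(x,q)\in G,\quad i\ge e(\hat\mu(x,q))\quad\Longrightarrow\quad x\in\mathbb X_{i,j,q}.$$
We argue from the leaves upward. The hypothesis forces $i\ge1$, so the case $j=0$ is immediate. Otherwise use the input of Lemma III.4(1). Every successor $y$ has $(y,q')\in G$ and $\alpha(i,p)\ge e(\hat\mu(y,q'))$. By induction it lies in $\mathbb X_{\alpha(i,p),\beta(j,p),q'}$, which proves the claim.

If $x\in\mathsf{Sat}_{r+\delta}(\varphi)$, Lemma II.1(1) gives an input at $(x,q_0)$ all of whose successors $y$ satisfy $(y,q')\in G$. They lie in $\mathbb X_{\kappa,\kappa,q'}$, so $x\in\mathcal T_\varphi[r]$.

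**Soundness.** Evaluate on $\mathsf{CTS}_{r+\delta}$. Take $G'$ from Lemma III.4(2), and take $e$ for the values of $\nu$ on $G'$. We claim that
$$(x,q)\in G',\quad j\ge e(\nu(x,q))\quad\Longrightarrow\quad x\notin\mathbb X_{i,j,q}.$$
Here $j\ge1$, and the case $i=0$ is immediate. Otherwise every input has a successor $y$ with $(y,q')\in G'$ and $\beta(j,p)\ge e(\nu(y,q'))$. By induction, $y\notin\mathbb X_{\alpha(i,p),\beta(j,p),q'}$, which proves the claim.

If $x\notin\mathsf{Sat}_r(\varphi)$, every input at $(x,q_0)$ has a successor $y$ with $(y,q')\in G'$. Then $y\notin\mathbb X_{\kappa,\kappa,q'}$, so $x\notin\mathcal T_\varphi[r+\delta]$. ∎

**Remark III.1.** Exact set computations are unnecessary. Suppose that each $\mathsf{Pre}$ returns a set between its values on $\mathsf{CTS}_{2\delta}$ and $\mathsf{CTS}_\delta$. By monotonicity, the computed root lies between $\mathcal T_\varphi[2\delta]$ and $\mathcal T_\varphi[\delta]$. It therefore lies between $\mathsf{Sat}_{3\delta}(\varphi)$ and $\mathsf{Sat}_0(\varphi)$. ∎

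**Remark III.2.** Size $O(h)$ suffices for safe and co-safe formulae. A co-safe formula has an automaton with priority $2$ in an accepting sink and priority $1$ elsewhere. The rank $\hat\mu$ decreases at each step outside the sink, so the tree expressing that the sink can be reached within $H+1$ steps is $\delta$-exact. A safe formula has priority $1$ in a rejecting sink and priority $2$ elsewhere. Now $\nu$ decreases on $G'$ outside the sink, so the tree expressing that the sink can be avoided for $H+1$ steps is $\delta$-exact. ∎

The tree of Theorem III.1 uses only one-step reachability. The next theorem shows that the infinite-horizon operators cannot make it much smaller in general.

**Theorem III.2.** Suppose that $\mathbb W\subseteq\rho\mathbb B$ and $R\ge9\rho+24$. Every $\delta$-exact TLT for
$$\varphi^*=\Diamond g\ \vee\ \big(\Diamond\Box\neg a_3\wedge(\Box\Diamond a_2\vee\Diamond\Box\neg a_1)\big)$$
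has depth, and hence size, at least
$$\frac1{12}\left(\frac{\operatorname{vol}\mathbb B}{(3m)^m\,v(\delta)}\right)^2.$$

*Proof.* We place a winning system and a losing system on copies of the $N$ points of Lemma III.2. The systems can imitate each other for about $N^2$ rounds, and waiting loops prevent any operator from skipping more than two steps. The full proof is in Appendix A. ∎

## IV. Model Checking via TLT

A transition system $\mathsf{TS}$ is a member of $\mathcal C(\mathbb W,R)$ with a single input. In this case $\mathsf{Pre}$ is one-step minimal reachability, so $\mathcal T_\varphi$ is a universal TLT.

We obtain an existential TLT from $\mathcal T_{\neg\varphi}$ by complementing its leaves, exchanging $\cap$ and $\cup$, and replacing $\mathsf{Pre}(\Omega)$ with $\{x\mid\mathsf{Post}(x)\cap\Omega\ne\emptyset\}$.

**Theorem IV.1.** Let $\mathsf{TS}$ be such a system, with initial set $\mathbb S_0$, and let $\varphi$ be an LTL formula.

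1. If $\mathbb S_0\subseteq\mathcal T_\varphi[\delta]$, then $\mathsf{TS}\models\varphi$. Otherwise $\mathsf{TS}_{2\delta}\not\models\varphi$.
2. The root of the existential TLT, evaluated on $\mathsf{TS}_\delta$, contains every state that has a trajectory of $\mathsf{TS}$ satisfying $\varphi$. Every state in this root has such a trajectory in $\mathsf{TS}_{2\delta}$.

*Proof.* Part 1 is $\delta$-exactness for a single input. By De Morgan's laws, the root in part 2 is the complement of $\mathcal T_{\neg\varphi}[\delta]$. Apply Theorem III.1 to $\neg\varphi$. ∎

Thus both outcomes of the inclusion test carry a guarantee.

## V. Control Synthesis via TLT

The ranks behind the tree also yield an online controller. Its control sets are described by finitely many excluded points. We find these points by a counterexample search, in the manner of cutting-plane methods [21].

### A. Control Synthesis Algorithm

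Choose a delay $t_0\ge1$, and extend $\alpha$ by setting $\alpha(i,p)=i-1$ for $\kappa<i\le\kappa+t_0$. We maintain a finite set $P_{i,q}\subseteq\mathbb R^m$ for each $1\le i\le\kappa+t_0$ and $q\in Q$. A point $z\in R\mathbb B$ is *$(i,q)$-free* if $i\ge1$ and $z+\mathbb W_\delta$ misses $P_{i,q}$. Define
$$\mathbb U(x,i,q)=\{u\in\mathbb U(x)\mid\text{every }z\in F(x,u)\text{ is }(\alpha(i,p),q')\text{-free}\}.$$

**Algorithm 1 (Excluded Points).**

1. Set every $P_{i,q}$ to $\emptyset$.
2. Search for $i,q$, an $(i,q)$-free point $z$, and a state $x\in z+\mathbb W$ with $\mathbb U(x,i,q)=\emptyset$.
3. If there are none, stop. Otherwise add $x$ to $P_{i,q}$ and return to step 2.

**Algorithm 2 (Online Control).** Start from $x_0$, $q_0$ and $i_0=\kappa+t_0$. At time $k$:

1. Offer $\mathbb U_k=\mathbb U(x_k,i_k,q_k)$.
2. Apply any $u_k\in\mathbb U_k$ to $\mathsf{CTS}$ and measure $x_{k+1}$.
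3. Set $i_{k+1}=\alpha(i_k,\pi(q_k,L(x_k)))$ and $q_{k+1}=\Delta(q_k,L(x_k))$.

### B. Feasibility and Satisfaction

**Theorem V.1.** For every system in $\mathcal C(\mathbb W,R)$ and every LTL formula $\varphi$, the following hold.

1. Algorithm 1 stops with $|P_{i,q}|\le h$ for all $i,q$. It therefore makes at most $|Q|(\kappa+t_0)h+1$ searches.
2. If $\mathbb U_0\ne\emptyset$, then every $\mathbb U_k$ is nonempty and the trajectory satisfies $\varphi$, for all selections of inputs and all disturbances.
3. For $k<t_0$, the set $\mathbb U_k$ contains every input all of whose successors $y$ in $\mathsf{CTS}_{2\delta}$ satisfy $(y,q_{k+1})\in\mathsf{Win}_{2\delta}$.

In particular, $\mathbb U_0\ne\emptyset$ for every $x_0\in\mathsf{Sat}_{2\delta}(\varphi)$, and hence for every $x_0\in\mathcal T_\varphi[3\delta]$.

*Proof.* Fix $(i,q)$. When $x$ is added with witness $z$, we have $x\in z+\mathbb W$, while all points added earlier lie outside $z+\mathbb W_\delta$. In reverse order, the pairs $(z,x)$ form a $0$-ladder. Lemma III.1 gives part 1.

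If $u_k\in\mathbb U_k$, then $x_{k+1}\in z+\mathbb W$ for some $(i_{k+1},q_{k+1})$-free point $z$. Thus $i_{k+1}\ge1$, and the stopping condition gives $\mathbb U_{k+1}\ne\emptyset$. The counter stays positive forever. Lemma II.2(1), applied from time $t_0$, gives part 2.

For part 3, take $G,\hat\mu,e$ from the completeness proof with $r=\delta$, and put
$$S_{i,q}=\{x\mid(x,q)\in G,\ e(\hat\mu(x,q))\le i\}.$$
Every $x\in S_{i,q}$ has an input whose successors in $\mathsf{CTS}_\delta$ all lie in $S_{\alpha(i,p),q'}$, and in particular $\alpha(i,p)\ge1$. For $i\le\kappa$ this follows from Lemmas III.4(1) and II.2(2). For $i>\kappa$ it follows from Lemma III.4(1) and $\alpha(i,p)\ge\kappa$.

As long as each $P_{i,q}$ misses $S_{i,q}$, this input belongs to $\mathbb U(x,i,q)$, so $x$ cannot be added. By induction, the sets remain disjoint throughout Algorithm 1.

Now let $k<t_0$, so that $i_{k+1}\ge\kappa$. For an input $u$ as in part 3, every $(z,q_{k+1})$ with $z\in F(x_k,u)$ is $2\delta$-secure. Hence $z+\mathbb W_\delta\subseteq S_{i_{k+1},q_{k+1}}$, and $z$ is free. This proves part 3. The last assertion follows from the case $k=0$ and Theorem III.1 with $r=2\delta$. ∎

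**Remark V.1.** The search in Algorithm 1 is effective for semialgebraic data with rational coefficients. We make no claim about its running time. ∎

## VI. Examples

### A. Shapes of the Disturbance Set

Constants in this subsection depend on $\mathbb W$.

*Rounded sets.* Let $\mathbb W=\mathbb W'+\eta\mathbb B$ with $\eta>0$. This includes balls, full-dimensional ellipsoids and boxes with rounded corners. Each $w\in\mathbb W$ lies in a ball of radius $\eta$ inside $\mathbb W$. Take its center as the origin and choose an axis through $w$. If $\xi$ has axial component at most $\delta/2$ and transverse component at most $\sqrt{\eta\delta}$ in length, then
$$|w\pm\xi|^2\le(\eta+\delta/2)^2+\eta\delta\le(\eta+\delta)^2.$$
So $\xi\in\mathbb M_\delta(w)$, and $v(\delta)=\Omega(\delta^{(m+1)/2})$.

Conversely, let $w\ne0$ be a point of $\mathbb W$ of largest norm. Every $\xi\in\mathbb M_\delta(w)$ satisfies $|\xi|^2+2|\langle w,\xi\rangle|\le2|w|\delta+\delta^2$. This gives $v(\delta)=O(\delta^{(m+1)/2})$.

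*Polytopes.* At a vertex $w$ there are a unit vector $n$ and $\gamma>0$ with $\langle n,a\rangle\ge\gamma|a|$ for all $a\in\mathbb W-w$. If $\xi\in\mathbb M_\delta(w)$, then $\xi$ and $-\xi$ lie within $\delta$ of points $a,a'\in\mathbb W-w$. Hence $\gamma|a|\le\langle n,a+a'\rangle\le2\delta$, so $|\xi|=O(\delta)$ and $v(\delta)=\Theta(\delta^m)$.

*Disturbances in $k$ channels.* Let $\mathbb W$ be a $k$-dimensional ball, with $1\le k\le m$. Then $\mathbb W_\delta$ lies between the products of a $k$-ball enlarged by $s$ and an $(m-k)$-ball of radius $s$, for $s=\delta/2$ and $s=\delta$. The first example gives $v(\delta)=\Theta(\delta^{(k+1)/2}\delta^{m-k})$.

For sufficiently large $R$, Theorems III.1 and III.2 give the following worst-case sizes, up to logarithmic factors.

| Disturbance set | $v(\delta)$ | Size of a $\delta$-exact TLT |
|---|---|---|
| Point, box or polytope | $\delta^m$ | $\delta^{-2m}$ |
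| $k$-dimensional ball | $\delta^{m-(k-1)/2}$ | $\delta^{-(2m-k+1)}$ |
| Rounded convex body | $\delta^{(m+1)/2}$ | $\delta^{-(m+1)}$ |

### B. Patrolling

The formula $\Box a\wedge\Box\Diamond b$ has a two-state automaton with $d=2$. Priority $2$ marks a visit to $b$ with no violation of $a$ so far. We may take $\kappa=H=2h$, with $\alpha(i,2)=\kappa$ and $\alpha(i,1)=i-1$.

From any state in $\mathsf{Sat}_{2\delta}$, Algorithm 2 then keeps $a$ true and, after time $t_0$, visits $b$ in every window of $2h$ steps. For a rounded disturbance set, the time between visits is $O(\delta^{-(m+1)/2})$, however the operator selects inputs from the control sets.

## VII. Conclusions and Future Work

For systems with bounded nominal successors and a compact convex disturbance set, every LTL formula has a TLT that is exact up to a margin. Among negation-free, system-independent trees, and for large $R$, the worst-case size is $v(\delta)^{-2}$ up to logarithmic factors. The same geometric bound gives an online controller that enforces the formula.

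The lower bound uses irregular labels and dynamics with no uniform Lipschitz constant. Whether it persists for uniformly Lipschitz systems remains open, as does the effect of allowing complements at inner nodes or adaptive constructions.

## Appendix A. Proof of Theorem III.2

The waiting loops below follow the classical arguments that fairness is not expressible in CTL [22].

**Placement.** Take $w,y_1,\dots,y_N$ from Lemma III.2 and a unit vector $n$. Put
$$z_i=y_i-w,\qquad y_i'=y_i+\delta n,\qquad o_s=s(2\rho+6)n\quad(0\le s\le4).$$
The points $y_i,y_i'$ are all distinct. The set $z_i+\mathbb W_\delta$ contains $y_i$ and $y_i'$. For $k>i$, the set $z_i+\mathbb W_{2\delta}$ contains neither $y_k$ nor $y_k'$.

We define two systems with single-valued $F$. Each has finitely many *special* states, all within distance $2$ of one of the sites $o_0,\dots,o_3$. Every other state is a *background* state, with label $\{g\}$ and nominal successor $o_4-w$.

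The set $o_s+z_i+\mathbb W_{2\delta}$ lies within distance $2\rho+3$ of $o_s$, so it contains no special state of another site. Likewise, background states have only background successors. All nominal successors below lie in $R\mathbb B$.

**The winning system $\mathsf E$.** There is one input. The special states are
$$[i,0]=o_0+y_i,\quad[i,1]=o_0+y_i',\quad[i,2]=o_1+y_i,\quad[i,3]=o_1+y_i',$$
where $[i,c]$ has label $\{a_c\}$. The nominal successors are
$$[i,0],[i,2]\mapsto o_0+z_i,\qquad[i,1]\mapsto o_1+z_i,\qquad[i,3]\mapsto o_0+z_{i-1}\quad(i\ge2),$$
and $[1,3]\mapsto o_4-w$.

On a trajectory of $\mathsf E_{2\delta}$ that avoids the background, the index never increases, and it decreases after each $a_3$. So $a_3$ occurs finitely often. Each $a_1$ is followed by $a_2$ or $a_3$. Hence $[N,0]\in\mathsf{Sat}_{2\delta}(\varphi^*)$.

**The losing system $\mathsf D$.** The inputs are *go* and *wait*. The special states are $\langle j,c\rangle=o_c+y_j$ for $0\le c\le3$, with label $\{a_c\}$. Under either input,
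$$\langle j,0\rangle\mapsto o_1+z_j,\qquad\langle j,2\rangle,\langle j,3\rangle\mapsto o_0+z_j .$$
At $\langle j,1\rangle$, *wait* gives $o_1+z_j$. The input *go* gives $o_2+z_{j+1}$ if $j<N$, and $o_3+z_1$ if $j=N$.

Under the constant disturbance $w$, a trajectory from $\langle1,0\rangle$ never meets the background. It either remains at label $a_1$ from some time on, or visits $a_3$ infinitely often. Hence $\langle1,0\rangle\notin\mathsf{Sat}_0(\varphi^*)$.

**Matching the systems.** From now on, evaluate on $\mathsf E_\delta$ and $\mathsf D_\delta$. By structural induction, each node of a TLT contains either all background states of both systems or none of them. There are finitely many other states, so the iterations defining $\mathcal R^{\rm c}$ and $\mathcal{RCI}$ terminate at their least and greatest fixed points. Every successor set is infinite and therefore contains a background state.

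For $x=[i,c]$ and $y=\langle j,c\rangle$, define
$$\tau(x,y)=\begin{cases}iN-j,&c\ne3,\\(i-1)N-j,&c=3.\end{cases}$$

*Step property.* If $\tau(x,y)\ge1$, then $x$ has a successor $x^+$ such that every special successor $y^+$ of $y$ under *go* has the label of $x^+$ and satisfies $\tau(x^+,y^+)\ge\tau(x,y)-1$. The cases are listed below. In the last row, $\tau\ge1$ forces $i\ge2$.

| Case | $x^+$ | Possible special $y^+$ |
|---|---|---|
| $c=0$ | $[i,1]$ | $\langle j',1\rangle$, $j'\le j$ |
| $c=1$, $j<N$ | $[i,2]$ | $\langle j',2\rangle$, $j'\le j+1$ |
| $c=1$, $j=N$ | $[i,3]$ | $\langle1,3\rangle$ |
| $c=2$ | $[i,0]$ | $\langle j',0\rangle$, $j'\le j$ |
| $c=3$ | $[i-1,0]$ | $\langle j',0\rangle$, $j'\le j$ |

**Claim.** Let $\mathbb X$ be a TLT of depth at most $k$. If $\tau(x,y)\ge3k$ and $x\in\mathbb X$ in $\mathsf E_\delta$, then $y\in\mathbb X$ in $\mathsf D_\delta$.

We use structural induction. Leaves, unions and intersections are immediate. In the remaining cases, the children have depth at most $k-1$.

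*Case $\mathbb X=\mathsf{Pre}(\mathbb Y)$.* All successors of $x$ lie in $\mathbb Y$, including $x^+$ and a background state. By the step property and induction, all successors of $y$ under *go* lie in $\mathbb Y$.

*Case $\mathbb X=\mathcal R^{\rm c}(\mathbb Y_1,\mathbb Y_2)$.* Let $s\in\{0,1,2\}$ be the number of steps in the table from label $c$ to label $0$. We show, by induction on $s$, that $\tau(x,y)\ge3(k-1)+s$ suffices.

If $x\in\mathbb Y_2$, then $y\in\mathbb Y_2\subseteq\mathbb X$. This settles $s=0$, because $[i,0]$ is its own successor and so can enter the iteration only through $\mathbb Y_2$. Otherwise $s\ge1$, $x\in\mathbb Y_1$, and all successors of $x$ lie in $\mathbb X$. Then $y\in\mathbb Y_1$, and $\mathbb X$ contains the background. By the step property and induction on $s$, all successors of $y$ under *go* lie in $\mathbb X$. Thus $y\in\mathbb X$.

*Case $\mathbb X=\mathcal{RCI}(\mathbb Y)$.* Here $x\in\mathbb Y$, and all successors of $x$ lie in $\mathbb X$. In particular, $\mathbb X$ contains the background. Let $s\in\{0,1,2\}$ be the number of steps from label $c$ to label $1$. Again we show that $\tau(x,y)\ge3(k-1)+s$ suffices.

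If $s=0$, each $\langle j',1\rangle$ with $j'\le j$ satisfies $\tau(x,\langle j',1\rangle)\ge\tau(x,y)$ and so lies in $\mathbb Y$. Together with the background, these states form a set that is invariant under *wait*. Hence $y\in\mathbb X$. If $s\ge1$, then $y\in\mathbb Y$, and *go* leads into $\mathbb X$ by the step property and induction on $s$. This proves the claim.

**Conclusion.** A $\delta$-exact tree contains $[N,0]$ in $\mathsf E_\delta$ and excludes $\langle1,0\rangle$ in $\mathsf D_\delta$. Since $\tau([N,0],\langle1,0\rangle)=N^2-1$, its depth is at least $N^2/3$. The bound on $N$ in Lemma III.2 finishes the proof. ∎

## References

[1] Y. Gao, A. Abate, F. J. Jiang, M. Giacobbe, L. Xie, and K. H. Johansson, "Temporal logic trees for model checking and control synthesis of uncertain discrete-time systems," arXiv:2007.02271, 2020.

[2] F. J. Jiang et al., "Guaranteed completion of complex tasks via temporal logic trees and Hamilton-Jacobi reachability," arXiv:2404.08334, 2024.

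[3] "Control synthesis for multiple reach-avoid tasks via Hamilton-Jacobi reachability analysis," arXiv:2509.10896, 2025.

[4] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," *HSCC*, 2017.

[5] Y. Li, Z. Sun, and J. Liu, "A specification-guided framework for temporal logic control of nonlinear systems," *IEEE Trans. Autom. Control*, 2023.

[6] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Trans. Autom. Control*, 2017.

[7] E. A. Emerson and C. S. Jutla, "Tree automata, mu-calculus and determinacy," *FOCS*, 1991.

[8] I. Walukiewicz, "Monadic second-order logic on tree-like structures," *Theor. Comput. Sci.*, 2002.

[9] M. Jurdziński and R. Lazić, "Succinct progress measures for solving parity games," *LICS*, 2017.

[10] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, and P. Parys, "Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games," *SODA*, 2019, arXiv:1807.10546.

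[11] J. Bernet, D. Janin, and I. Walukiewicz, "Permissive strategies: From parity games to safety games," *RAIRO Theor. Inform. Appl.*, 2002.

[12] K. Chatterjee, W. Dvořák, M. Henzinger, and A. Svozil, "Quasipolynomial set-based symbolic algorithms for parity games," arXiv:1909.04983, 2019.

[13] M. Jurdziński, R. Morvan, and K. S. Thejaswini, "Universal algorithms for parity games and nested fixpoints," arXiv:2001.04333.

[14] "Polynomially many queries suffice for black-box nested fixpoint evaluation," arXiv:2612.42286, 2026.

[15] A. M. Macbeath, "A theorem on non-homogeneous lattices," *Ann. of Math.*, 1952.

[16] G. Ewald, D. G. Larman, and C. A. Rogers, "The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, 1970.

[17] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

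[18] M. Y. Vardi and P. Wolper, "Reasoning about infinite computations," *Inform. and Comput.*, 1994.

[19] N. Piterman, "From nondeterministic Büchi and Streett automata to deterministic parity automata," *Log. Methods Comput. Sci.*, 2007.

[20] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[21] J. E. Kelley, "The cutting-plane method for solving convex programs," *J. Soc. Indust. Appl. Math.*, 1960.

[22] E. A. Emerson and J. Y. Halpern, "'Sometimes' and 'not never' revisited: On branching versus linear time temporal logic," *J. ACM*, 1986.
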